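\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Closed Resource Allocation Games with Finitely Many Players:\\ An Exact Potential and Sharp Rates to the Nonatomic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Closed Resource Allocation Games with Finitely Many Players}
\institute{}
\maketitle

\begin{abstract}
What remains of the theory of closed nonatomic resource allocation games when the players are finitely many and the queues are random? We consider $N$ players who circulate among $I$ processor-sharing resources and choose their activities, without observing the queues, so as to maximize time-average rewards. For every $N$ the logarithms of the rewards admit an exact potential, so Nash equilibria exist. The potential of Courcoubetis and Dimakis is its limit.

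Every Nash equilibrium solves the convex program of the nonatomic game with duality gap at most $I+2\sqrt{NI}$, whatever the rewards, capacities and player types. For $I\le N$, the rewards therefore have root-mean-square relative error $O((I/N)^{1/4})$, measured on a square-root scale. For a single type the error is $O((I/N)^{1/2})$. Both orders are sharp in the worst case. The price of anarchy for a single type is exactly $2-1/N$. For arbitrary types, the geometric mean of the rewards is within a constant factor of the optimum.
\end{abstract}

\section{Introduction}

Drivers on a ride-hailing platform and workers on a crowdsourcing platform return for a new job as soon as they finish the last one. When too many of them pursue the same jobs, they pay by waiting. Courcoubetis and Dimakis~\cite{CD20} model this by a continuum of players of constant mass who pass through fluid queues. Their main theorem identifies the equilibrium rates and delays with the primal and dual solutions of a convex program. They deduce that equilibria exist, that equilibrium rewards are unique, and that the price of anarchy is 2 for a single player type. In this paper we remove both the continuum and the fluid assumptions, and determine the worst-case error which they introduce.

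Consider first a version of the two-route example of~\cite{CD20} with $N$ players. Route 1 is a shared server of unit rate and pays $N$ per traversal. Route 2 takes unit time and pays 1. If everybody uses route 1, each player earns 1 per unit time and nobody gains by moving. Keeping just one player there would raise the total from $N$ to $2N-1$. Since each route uses one resource, this is an ordinary congestion game~\cite{Ros73}.

Matters change when a player uses several resources, because the queues then fluctuate. Let $N$ players alternate between two identical servers. The number at the first server is uniform on $\{0,\ldots,N\}$, with mean $N/2$. Now add one player who uses only the first server. By Lemma~\ref{lem:pf} below, the probability that $n$ of the original players are there becomes proportional to $n+1$, and the mean becomes $2N/3$. Thus a single player can change the delays by a constant factor, however large $N$ is. The nonatomic model assumes that this does not happen, so it is not evident that it describes the equilibria of large games.

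We show that it does. Theorem~\ref{thm:potential} gives an exact potential for every $N$ and shows that it is uniformly close to the potential of~\cite{CD20}. Theorem~\ref{thm:gap}, our main result, shows that the rates and mean delays of \emph{every} Nash equilibrium solve the nonatomic program with duality gap at most $I+2\sqrt{NI}$, where $I$ is the number of resources. No other parameter enters, and no nondegeneracy is assumed. The proof rests on two facts: the squares of the players' influences on the delays sum to $O(I)$, and queue lengths have log-concave laws. For fixed $I$, the resulting worst-case error in the rewards has order $N^{-1/2}$ with one player type, but order $N^{-1/4}$ already with two types and three resources. Proposition~\ref{prop:poa} shows that the two-route example has the worst price of anarchy among single-type games.

The later work on this model that we know of retains the continuum. The variational characterization and the bound 2 are extended to congestion-dependent sojourn times in~\cite{CD23}, and discounting is studied in~\cite{LDC25}. Finitely many players who maximize reward per unit time appear in~\cite{ASG26}. There the congestion of a resource is the number of players whose action contains it, and in general there is no exact potential. Here a player congests a resource only while visiting it. A different game on a closed queueing network, in which providers choose their fleet sizes, is studied in~\cite{SPC24}.

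For fixed strategies our system is a classical product-form network~\cite{BCMP75,RL80}. The relation between such networks and proportional fairness, for fixed routes and growing populations, is established in~\cite{Wal09,ADW13}. Those limits do not address strategies which vary with $N$, or the payoff of a single deviating player.

Section~\ref{sec:model} defines the game. Section~\ref{sec:examples} revisits the three applications of~\cite{CD20} and contains the examples which show that our rates are sharp. The general results are proved in Section~\ref{sec:results}, and their scope is discussed in Section~\ref{sec:discussion}.

\section{A Stochastic Resource Allocation Game}
\label{sec:model}

There are $N$ players, $J$ activities and $I$ resources. For player $k$, activity $j$ pays $c_{kj}$ and requires a mean amount $(A_k)_{ij}\ge0$ of work at resource $i$. The player's activity rates must lie in the cone $K_k=\{y\in\mathbb R_+^J:H_ky=0\}$, where the matrix $H_k$ expresses balance constraints. Players with the same $(c_k,A_k,H_k)$ are of the same \emph{type}. We write $|\cdot|$ for the sum of the entries of a vector.

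\begin{assumption}[Players]
No column of $A_k$ is zero, and $c_k\cdot y>0$ for some $y\in K_k$.
\end{assumption}

Resource $i$ is described by a function $C_i$, whose subgradients at $X$ are the possible fluid delays per unit of work when work is done at rate $X$.

\begin{assumption}[Resources]
$C_i:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, finite near $0$ and not identically zero, and $C_i(0)=0$.
\end{assumption}

Both assumptions hold throughout. As in~\cite{CD20,LDC25}, a mass $q>0$ at resource $i$ is served at the total rate $\mu_i(q)$ which maximizes $q\log X-C_i(X)$. The delay per unit of work is $\tau_i(q)=q/\mu_i(q)\in\partial C_i(\mu_i(q))$. Since $\partial C_i$ is monotone and $\mu_i(q)\tau_i(q)=q$, both $\mu_i$ and $\tau_i$ are nondecreasing. Put $\mu_i(0)=\tau_i(0)=0$. The conjugate $C_i^*(p)=\sup_{X\ge0}[pX-C_i(X)]$ is nonnegative and nondecreasing, as is $C_i$, and
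\begin{equation}
\label{eq:fenchel}
pX\le C_i(X)+C_i^*(p),\qquad C_i(\mu_i(q))+C_i^*(\tau_i(q))=q .
\end{equation}
For vectors let $C(X)=\sum_iC_i(X_i)$ and $C^*(p)=\sum_iC_i^*(p_i)$.

The model of~\cite{CD20} uses two kinds of resource. A \emph{booth} of rate $b$ has $C_i=0$ on $[0,b]$ and $C_i=\infty$ beyond, so $\tau_i(q)=q/b$. Activity durations are work at the \emph{time resource}, which has $C_i(X)=X$ and $\tau_i(q)=1$ for $q>0$. We count it among the $I$ resources. Multiserver stations and delays which increase with the flow are also covered.

A \emph{strategy} of player $k$ is a nonzero $y_k\in K_k$, which gives the relative frequencies of the activities. Put $\rho_k=A_ky_k$. The strategy is executed by a finite irreducible continuous-time Markov chain. Each of its states, or phases, is located at a resource, and certain transitions (possibly loops) complete activities. At unit speed the chain must complete activities at the long-run rates $y_k/|\rho_k|$, and spend the fraction $\rho_{ki}/|\rho_k|$ of its time at resource $i$. For instance, the player may draw activities independently and visit the required resources in turn. Markov policies and phase-type work requirements are also allowed.

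Resources are shared equally. When $n_i$ players are at resource $i$, the chain of each runs at speed $1/\tau_i(n_i)$. Let $x_k$ be the resulting long-run activity rates of player $k$, and let $u_k=c_k\cdot x_k$ be the reward rate.

\begin{definition}
A profile $y=(y_1,\ldots,y_N)$ is an \emph{equilibrium} if no player $k$ can increase $u_k$ by changing $y_k$.
\end{definition}

Let $s_k$ be the location of player $k$ and $n=(n_i)$ the occupancy vector. Put
\[
f_i(m)=\prod_{l=1}^m\tau_i(l),\qquad Y_i(n)=\tau_i(n_i+1),\qquad
G(y)=\sum_{s}\prod_k\rho_{ks_k}\prod_if_i(n_i).
\]
We write $\E$ for stationary expectation, and $p=\E Y$ for the vector of \emph{mean delays}. A superscript $-k$ refers to the system with player $k$ removed. The next lemma is the classical product form and arrival theorem~\cite{BCMP75,RL80}. It shows that the choice of chain does not matter.

\begin{lemma}
\label{lem:pf}
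The stationary law of $s$ is $\pi(s)=G^{-1}\prod_k\rho_{ks_k}\prod_if_i(n_i)$, and
\begin{equation}
\label{eq:rates}
x_k=\frac{G^{-k}}{G}\,y_k=\frac{y_k}{p^{-k}\cdot A_ky_k}.
\end{equation}
For any function $h$ of the occupancy,
\begin{equation}
\label{eq:arrival}
\E\left[\mathbf 1\{s_k=i\}\,h(n)\right]=(A_kx_k)_i\;\E^{-k}\left[Y_i(n)\,h(n+e_i)\right].
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha_k$ be the stationary law of the chain of player $k$ at unit speed. The joint chain is irreducible, and its generator is a sum of $N$ generators, each moving one player. With the others frozen, player $k$ has the invariant measure $\alpha_k\tau_{s_k}(n_{s_k})$. As a function of the phase of $k$, this is proportional to $\prod_l\alpha_l\prod_if_i(n_i)$. The latter measure is therefore invariant for each of the $N$ generators. Summing over phases gives $\pi$.

As $f_i(m+1)=f_i(m)\tau_i(m+1)$, we obtain~\eqref{eq:arrival} with $\rho_{ki}G^{-k}/G$ in place of $(A_kx_k)_i$. Taking $h=1$ and summing over $i$ gives $G/G^{-k}=p^{-k}\cdot\rho_k$. Taking $h=1/\tau_i(n_i)$ and summing shows that the chain of $k$ has mean speed $|\rho_k|G^{-k}/G$. This gives~\eqref{eq:rates}, and with it~\eqref{eq:arrival}. \qed
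\end{proof}

The vector $p^{-k}$ is positive and does not depend on $y_k$. So $y$ is an equilibrium if and only if
\begin{equation}
\label{eq:nash}
u_k=g_k(p^{-k})\ \text{ for all }k,\qquad\text{where}\quad g_k(p)=\max_{0\ne z\in K_k}\frac{c_k\cdot z}{p\cdot A_kz}.
\end{equation}
In particular, equilibrium rewards are positive.

Rescaling a strategy changes nothing, so we may always replace $y$ by $x$. We then call the profile \emph{normalized}. Let $X=\sum_kA_kx_k$ be the load vector and let $\mu(n)=(\mu_i(n_i))_i$. By~\eqref{eq:arrival} and~\eqref{eq:fenchel} respectively,
\begin{equation}
\label{eq:mass}
X=\E\,\mu(n),\qquad C(\mu(n))+C^*(Y(n))\le N+I .
\end{equation}

The corresponding nonatomic game replaces each player by a unit mass. Its potential and the dual function are
\begin{align*}
\Phi(z)&=\sum_k\log(c_k\cdot z_k)-C\Big(\sum_kA_kz_k\Big), && z_k\in K_k,\\
D(\lambda)&=C^*(\lambda)+\sum_k\sup_{z_k\in K_k}\left[\log(c_k\cdot z_k)-\lambda\cdot A_kz_k\right], &&\lambda\ge0,
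\end{align*}
where the logarithm of a nonpositive number is $-\infty$. For $\lambda>0$ the $k$-th supremum equals $\log g_k(\lambda)-1$. By~\eqref{eq:fenchel}, $\Phi(z)\le D(\lambda)$ always.

\begin{definition}
A pair $(z,\lambda)$ is a \emph{nonatomic equilibrium} if $\Phi(z)=D(\lambda)$.
\end{definition}

Equality means that $\lambda$ is a vector of fluid delays for the load of $z$, and that each $z_k$ spends one unit of time optimally at these delays. For booths and the time resource, this is the characterization of equilibria in~\cite[Theorem~1]{CD20}.

Each $C_i$ grows at least linearly, so $\Phi$ has compact upper level sets and attains its finite maximum $\Phi^*$. By strict concavity of the logarithm, the \emph{nonatomic rewards} $v_k=c_k\cdot z_k$ are the same at all maximizers $z$. We measure the error of this prediction, at a profile with positive rewards, by
\[
\err(y)=\Big(\frac1N\sum_k\big(\sqrt{u_k/v_k}-1\big)^2\Big)^{1/2}.
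\]

\section{Examples}
\label{sec:examples}

\subsection{Ride-hailing}

Suppose customers arrive in region $i$ as a Poisson process of rate $b_i$. Each is assigned to a driver chosen uniformly among those waiting there, and is lost if there is none. The region is then a booth of rate $b_i$. A ride consists of an exponential amount of work with mean 1 at this booth, followed by a trip at the time resource. The balance constraints equate a driver's flows into and out of each region.

\begin{example}
\label{eg:one}
Take $M$ regions with arrival rate $m$ each, and $N=Mm$ identical drivers, so that $I=M+1$. Every ride pays 1 and lasts one time unit on average. Drivers may change regions freely, so there are no balance constraints. Since $\Phi(z)\le\sum_k(\log|z_k|-|z_k|)$, the potential is maximized by placing $m$ drivers in each region with unit rates. Hence $v_k=1$.

Assign $m$ drivers to each region in the finite game too. In a region used by $r$ drivers, the probability that $n$ of them wait is proportional to $r!/((r-n)!\,m^n)$. The ratio of these weights for $r=m$ and $r=m-1$ increases with $n$, so the mean queue is larger for $r=m$. By~\eqref{eq:nash} the assignment is an equilibrium. Each driver earns $1-\pi_0$, where $\pi_0$ is the probability of an empty queue, and
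\[
\frac1{\pi_0}=\sum_{n=0}^m\prod_{l<n}\Big(1-\frac lm\Big)\le1+\sum_{n\ge1}e^{-(n-1)^2/(2m)}\le2+\sqrt{\pi m/2}\le4\sqrt m .
\]
Therefore $\err\ge\pi_0/2\ge1/(8\sqrt m)\ge\frac1{12}(I/N)^{1/2}$.
\end{example}

\subsection{Crowdsourcing}

Here activities are tasks, there are no balance constraints, and workers differ in the resources that a task costs them. Different types can hold each other in a state much further from the nonatomic prediction.

\begin{example}
\label{eg:two}
Let $m\ge82$ be even, and put $\epsilon=m^{-1/2}$, $\eta=m^{-1/4}/4$ and $\theta=\eta m$. There are two booths of unit rate, the time resource, and $m/2$ players of each of the types $+$ and $-$. Type $+$ has the following tasks. For type $-$ the booths are exchanged.
\[
\begin{array}{c|cccc}
&\ \text{time}\ &\ \text{booth 1}\ &\ \text{booth 2}\ &\ \text{reward}\\\hline
\text{task 1}\ &\theta&1+\epsilon&1-\epsilon&1+\eta\\
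\text{task 2}\ &0&0&2&1
\end{array}
\]
Let $z$ assign task 2 to everybody at rate $1/m$, and let $\lambda=(1,m/2,m/2)$. At these delays both tasks earn $1/m$ per unit time, and $\Phi(z)=D(\lambda)=-m\log m$. Hence $v_k=1/m$.

We claim that in the finite game it is an equilibrium for everybody to choose task 1. For any set of $m'$ players doing so, the booths limit the total task rate to 1. At most $\theta$ players are then at the time resource on average, so the mean booth delays satisfy
\begin{equation}
\label{eq:booths}
p_1+p_2\ge m'+2-\theta .
\end{equation}
We use the integral representation of~\cite{MM82}. Put $R=\xi_1+\xi_2$ and $S=\xi_1-\xi_2$. Expanding the product and using $n!=\int_0^\infty t^ne^{-t}dt$ shows that $p_i$ is the mean of $\xi_i$ under the density on $\mathbb R_+^2$ proportional to $e^{-R}\prod_k(\theta+R\pm\epsilon S)$. Here each player present contributes the sign of its type.

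Let $\nu$ denote expectation under this density when one player of each type is removed. Given $R$, the density of $S$ on $[-R,R]$ is symmetric and proportional to
\[
\big(1-\epsilon^2S^2/(\theta+R)^2\big)^{m/2-1}\in[1/2,1].
\]
So $\nu(S^2)\ge\nu(R^2)/6\ge\nu(R)^2/6$, while $\nu(R)\ge m-\theta$ by~\eqref{eq:booths}. Removing only a player $k$ of type $+$ multiplies this density by $\theta+R-\epsilon S$. Since $\eta\le1/4$,
\[
\kappa:=p_2^{-k}-p_1^{-k}=\frac{\epsilon\,\nu(S^2)}{\theta+\nu(R)}\ge\frac{\epsilon(m-\theta)^2}{6m}\ge\frac{\sqrt m}{16}=\eta\theta .
\]
Let $P=p_1^{-k}+p_2^{-k}$, which is at least $m-\theta$. For player $k$, task 1 takes time $\theta+P-\epsilon\kappa$ and task 2 takes time $P+\kappa$. Task 1 is a best response because
\[
(1+\eta)(P+\kappa)\ge P+\eta(m-\theta)+\eta\theta=P+\theta .
\]
Type $-$ is symmetric, so the claim holds.

Let $U\le1$ be the total task rate in this equilibrium. Then $X=(\theta U,U,U)$ and $p_1+p_2=m+2-\theta U$. Lemma~\ref{lem:influence} below gives $p\cdot X\ge m$, that is, $(1-U)(m-\theta U)\le2U$. Hence $U\ge1-8/(3m)$, and for every player
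\[
\frac{u_k}{v_k}=(1+\eta)U\ge1+\eta-\frac{10}{3m}\ge1+\frac\eta2 ,
\]
where we used $m^{3/4}\ge27$. Thus $\err\ge\eta/5$.

Finally, take $M$ copies of this game which share only the time resource, and so do not interact. Then $N=Mm$, $I=2M+1$ and $\err\ge\frac1{27}(I/N)^{1/4}$.
\end{example}

\begin{example}
\label{eg:three}
Take three players and three booths of unit rate. Player $k$ may use one unit of booth $k$ for reward 11, or one unit of each of the other two booths for reward 14. Suppose that all choose the second task. By Lemma~\ref{lem:pf}, $p^{-k}$ equals $11/5$ at booth $k$ and $7/5$ at the others. So this is an equilibrium in which everybody earns 5. If all chose the first task, everybody would earn 11. With several types, therefore, all players can lose more than a factor 2 at once.
\end{example}

\subsection{Interacting Semi-Markov Decision Processes}

Let each player control a finite semi-Markov decision process whose embedded chain is irreducible under every stationary policy. The activities are the state--action pairs, and $H_ky=0$ are the balance equations. The strategies are then the frequency vectors of stationary policies, up to scale, and the extreme rays of $K_k$ correspond to deterministic policies~\cite{Put94}. Theorem~\ref{thm:potential} below gives an exact equilibrium in deterministic stationary policies, for any number of players with different processes.

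\section{Main Results}
\label{sec:results}

\subsection{Equilibrium}

The potential of the finite game is obtained by replacing the congestion term of $\Phi$ with the logarithm of the normalizing constant. Define
\[
\Psi(y)=\sum_k\log(c_k\cdot y_k)-\log G(y),\qquad B=2I\log\big(e(1+N/I)\big).
\]
Since $G$ is linear in each $y_k$, rescaling a strategy does not change $\Psi$.

\begin{theorem}
\label{thm:potential}
\begin{enumerate}
\item On profiles with positive rewards, $\Psi$ is an exact potential~\cite{MS96} for the payoffs $\log u_k$. The equilibria are the profiles at which $\Psi$ is finite and cannot be increased by a single player.
\item $\Psi$ attains its maximum at a profile of extreme rays of the cones $K_k$. In particular, an equilibrium exists.
\item Every profile $y$ with positive rewards and rates $x$ satisfies
\[
\Phi(x)+N-B\le\Psi(y)\le\Phi(x)+N .
\]
\end{enumerate}
\end{theorem}
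\begin{proof}
By~\eqref{eq:rates}, $\Psi(y)-\log u_k=\sum_{l\ne k}\log(c_l\cdot y_l)-\log G^{-k}$. This does not depend on $y_k$, which proves part 1.

The reward $u_k$ is a ratio of linear functions of $y_k$ with a positive denominator. So some extreme ray is a best response. Starting from any profile with positive rewards, let the players switch to such rays in turn. This does not decrease $\Psi$. There are finitely many profiles of extreme rays, and part 2 follows.

For part 3 we first show that, for integers $m\ge0$ and with $0^0=1$,
\begin{equation}
\label{eq:stirling}
1\le f_i(m)\,\tau_i(m)^{-m}e^{C_i^*(\tau_i(m))}\le e(m+1).
\end{equation}
The case $m=0$ is clear. For $q>0$ let $\varphi(q)=\max_{t>0}[q\log t-C_i^*(t)]$. By~\eqref{eq:fenchel} the maximum is attained at $t=\tau_i(q)$, so $\varphi$ is convex with subgradient $\log\tau_i(q)$. For $q\le1$ we have $q\tau_i(1)\le\tau_i(q)\le\tau_i(1)$ and $0\le C_i^*(\tau_i(q))\le q$, whence $\varphi(0+)=0$. The logarithm of the middle term of~\eqref{eq:stirling} is therefore
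\[
\log f_i(m)-\varphi(m)=\int_0^m\log\frac{\tau_i(\lceil q\rceil)}{\tau_i(q)}\,dq .
\]
As $\tau_i$ and $\mu_i$ are nondecreasing, the ratio in the integrand lies between $1$ and $\lceil q\rceil/q$. The integral thus lies between $0$ and $\log(m!\,e^m/m^m)\le\log(e\sqrt m)$, which proves~\eqref{eq:stirling}.

Let $z$ be any profile and put $Z=\sum_kA_kz_k$. Write $P(\xi)=\prod_k(\xi\cdot A_kz_k)=\sum_nP_n\xi^n$, so that $G(z)=\sum_nP_n\prod_if_i(n_i)$. For $\xi\ge0$, the inequality $t\le e^{t-1}$ gives
\[
P_n\xi^n\le P(\xi)\le e^{\xi\cdot Z-N}\le e^{C(Z)+C^*(\xi)-N}.
\]
Take $\xi_i=\tau_i(n_i)$. By~\eqref{eq:stirling} and the inequality of arithmetic and geometric means, each term of $G(z)$ is at most $e^{C(Z)-N+B/2}$. There are at most $\binom{N+I}{I}\le e^{B/2}$ terms. Hence
\begin{equation}
\label{eq:lower}
\Psi(z)\ge\Phi(z)+N-B\qquad\text{for every profile }z .
\end{equation}
With $z=x$ this is the first inequality of part 3.

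For the second, normalize the profile and let $\Ent$ denote Shannon entropy. By Lemma~\ref{lem:pf} and the chain rule,
\[
\log G=\E\sum_i\log f_i(n_i)+\E\sum_k\log\rho_{ks_k}+\Ent(s),\qquad \Ent(s)\ge\sum_k\Ent(s_k\mid s_{-k}).
\]
Let $L_k=\rho_k\cdot Y$, evaluated at the occupancy of the players other than $k$. Then $\pi(s_k\mid s_{-k})=\rho_{ks_k}\tau_{s_k}(n_{s_k})/L_k$. Also $\E^{-k}L_k=1$, and the law of $s_{-k}$ under $\pi$ has density $L_k$ with respect to $\pi^{-k}$. So $\E\log L_k=\E^{-k}[L_k\log L_k]\ge0$. Using~\eqref{eq:stirling}, \eqref{eq:fenchel} and Jensen's inequality in turn, we get
\begin{align*}
\log G&\ge\E\sum_i\big[\log f_i(n_i)-n_i\log\tau_i(n_i)\big]\ge-\E\sum_iC_i^*(\tau_i(n_i))\\
&=\E\,C(\mu(n))-N\ge C(X)-N .
\end{align*}
This is the second inequality. \qed
\end{proof}

\subsection{Nonatomic Approximation}

Theorem~\ref{thm:potential} controls the global maximizers of $\Psi$, but there may be other equilibria. To treat all of them we must compare the delays $p^{-k}$ which different players see. We begin with the shape of the queue length distribution.

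\begin{lemma}
\label{lem:lc}
For any profile, the law of each $n_i$ is log-concave with no internal zeros.
\end{lemma}
\begin{proof}
We use the following facts on the class of Lorentzian polynomials of Br\"and\'en and Huh~\cite{BH20}.
\begin{enumerate}
\item[(a)] Linear forms with nonnegative coefficients are Lorentzian, and the class is closed under products (Corollary 2.32).
\item[(b)] If $\psi$ is M-convex, then $\sum_\beta e^{-\psi(\beta)}w^\beta/\beta!$ is Lorentzian (Theorem 3.14). This applies to a sum of convex functions of the single coordinates, restricted to the nonnegative integer points of a box with a given coordinate sum.
\item[(c)] Let $T$ be a degree-preserving linear operator on polynomials of degree at most $N$ in each $\xi_i$. If its symbol $\sum_\alpha T(\xi^\alpha)\prod_i\binom N{\alpha_i}w_i^{N-\alpha_i}$ is Lorentzian, then $T$ maps Lorentzian polynomials to Lorentzian polynomials (Theorem 3.2).
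\item[(d)] If $\sum_ma_m\xi_1^m\zeta^{N-m}/(m!(N-m)!)$ is Lorentzian, then $(a_m)$ is log-concave with no internal zeros (Example 2.26).
\end{enumerate}
We may assume $I\ge2$ and consider resource 1. The sequence $\omega_i(m)=f_i(m)/m!=\prod_{l=1}^m\mu_i(l)^{-1}$ is positive and log-concave, because $\mu_i$ is nondecreasing. Write $\alpha'=(\alpha_2,\ldots,\alpha_I)$ and define
\[
T(\xi^\alpha)=\xi_1^{\alpha_1}\frac{\zeta^{|\alpha'|}}{|\alpha'|!}\prod_{i\ge2}f_i(\alpha_i).
\]
The symbol of $T$ is
\[
(N!)^{I-1}(\xi_1+w_1)^N\sum_{\alpha'\in\{0,\ldots,N\}^{I-1}}\frac{\zeta^{|\alpha'|}}{|\alpha'|!}\prod_{i\ge2}\omega_i(\alpha_i)\frac{w_i^{N-\alpha_i}}{(N-\alpha_i)!}.
\]
The exponent vectors $\beta$ of $(\zeta,w_2,\ldots,w_I)$ in the sum are exactly those with $|\beta|=(I-1)N$ and $\beta_i\le N$ for $i\ge2$. The sum is Lorentzian by (b), with $\psi(\beta)=-\sum_{i\ge2}\log\omega_i(N-\beta_i)$. By (a) and (c), $T\big(\prod_k\rho_k\cdot\xi\big)$ is Lorentzian. It has the form in (d) with $a_m=G\Pr(n_1=m)/\omega_1(m)$. Multiplying this sequence by $\omega_1(m)/G$ preserves log-concavity and the support. \qed
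\end{proof}

Let $\gamma=0.577\ldots$ be Euler's constant. The next lemma says that a delay is no more variable than an exponential random variable. Its proof combines Lemma~\ref{lem:lc} with standard comparison arguments~\cite{BP75,Fel76}.

\begin{lemma}
\label{lem:exp}
For any profile and any $i$, the variable $\hat Y=Y_i/\E Y_i$ satisfies $\Var\hat Y\le1$ and $\E\log\hat Y\ge-\gamma$.
\end{lemma}
\begin{proof}
Let $V=n_i+1$ and $\hat V=V/\E V$. By Lemma~\ref{lem:lc} the tail $F(m)=\Pr(V>m)$ is log-concave. As $F(0)=1$, we have $F(a+b)\le F(a)F(b)$ for integers $a,b\ge0$. So for noninteger $t>0$ the function $W(t)=\E(V-t)^+$ satisfies
\[
W(t)\le\sum_{b\ge0}F(\lfloor t\rfloor+b)\le F(\lfloor t\rfloor)\,\E V=-W'(t)\,\E V .
\]
Integrating gives $\E(\hat V-t)^+\le e^{-t}$ for $t\ge0$. Thus $\hat V$ is smaller in the convex order than an exponential variable of mean 1. In particular $\E\hat V^2\le2$ and $\E[-\log\hat V]\le\gamma$.

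As functions of $V$, the variable $\hat Y$ is nondecreasing, and the ratio $\hat Y/\hat V$ is nonincreasing, being proportional to $1/\mu_i(V)$. Let $a$ be the largest value of $\hat Y$ on the nonempty event $\{\hat Y\ge\hat V\}$. Then $\hat Y\le a$ on this event and $\hat Y\ge a$ off it. For differentiable convex $\phi$ it follows that
\[
\phi(\hat V)-\phi(\hat Y)\ge\phi'(\hat Y)(\hat V-\hat Y)\ge\phi'(a)(\hat V-\hat Y).
\]
The right side has mean zero. Take $\phi(t)=t^2$ and $\phi(t)=-\log t$. \qed
\end{proof}

We can now show that few players face delays much above the mean delays.

\begin{lemma}
\label{lem:influence}
For any profile there are numbers $\sigma_k\ge0$ with $\sum_k\sigma_k^2\le I$ such that, for all $k$ and $i$,
\[
p\cdot A_kx_k\ge1+\sigma_k^2,\qquad p_i^{-k}\le e^{2\min(\sigma_k,\gamma)}\,p_i .
\]
\end{lemma}
\begin{proof}
Normalize the profile. Under $\E^{-k}$ the variable $L_k=\rho_k\cdot Y$ has mean 1. Let $\sigma_k^2$ be its variance. By~\eqref{eq:arrival} and the monotonicity of $\tau_i$,
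\begin{equation}
\label{eq:tilt}
p_i=\sum_{l}\rho_{kl}\,\E^{-k}\left[Y_l(n)\,Y_i(n+e_l)\right]\ge\E^{-k}[L_kY_i].
\end{equation}
Hence $p\cdot\rho_k\ge\E^{-k}L_k^2=1+\sigma_k^2$. Two nondecreasing functions of $n_i$ have nonnegative covariance, so
\[
N+\sum_k\sigma_k^2\le p\cdot X=\sum_i\E\tau_i(n_i+1)\;\E\mu_i(n_i)\le\sum_i\E\left[\tau_i(n_i+1)\mu_i(n_i)\right]\le N+I .
\]

Now apply Lemma~\ref{lem:exp} to the system without $k$, and put $\hat Y_i=Y_i/p_i^{-k}$. By~\eqref{eq:tilt} and the Cauchy--Schwarz inequality,
\[
p_i/p_i^{-k}\ge\E^{-k}[L_k\hat Y_i]\ge1-\sigma_k .
\]
If $\sigma_k\le\gamma$, this is at least $e^{-2\sigma_k}$. In any case $L_k$ is a convex combination of the $\hat Y_l$, so $\E^{-k}\log L_k\ge-\gamma$. Jensen's inequality then gives $\E^{-k}[L_k\hat Y_i]\ge e^{-2\gamma}$. \qed
\end{proof}

\begin{theorem}
\label{thm:gap}
Let $y$ be any equilibrium, with rates $x$ and mean delays $p$.
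\begin{enumerate}
\item For arbitrary player types,
\[
\Phi(x)\le\Phi^*\le D(p)\le\Phi(x)+I+2\sqrt{NI}.
\]
\item If there is a single type, then $\Phi^*-\Phi(x)\le2I+I^2/N$.
\item If $y$ maximizes $\Psi$, then $\Phi^*-\Phi(x)\le B$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:influence} and~\eqref{eq:nash}, $g_k(p)\le e^{2\sigma_k}g_k(p^{-k})=e^{2\sigma_k}u_k$. By~\eqref{eq:mass} and Jensen's inequality, $C(X)+C^*(p)\le N+I$. Therefore
\[
D(p)-\Phi(x)=\sum_k\log\frac{g_k(p)}{u_k}-N+C(X)+C^*(p)\le2\sum_k\sigma_k+I\le2\sqrt{NI}+I ,
\]
which proves part 1.

For part 2, normalize the profile and put $h(n)=C^*(Y(n))$. This function is nonnegative and nondecreasing. Apply~\eqref{eq:arrival} to $h(n)/\tau_i(n_i)$ and sum over $k$ to obtain
\[
\E[\mu_i(n_i)h]=\sum_k\rho_{ki}\,\E^{-k}h(n+e_i)\ge\sum_k\rho_{ki}\,\E^{-k}h .
\]
Multiply by $p_i$ and sum over $i$. We have $p\cdot\rho_k\ge1$ by Lemma~\ref{lem:influence}. We also have $p\cdot\mu(n)\le C^*(p)+C(\mu(n))\le\E h+N+I-h(n)$ by~\eqref{eq:mass}. Thus
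\begin{equation}
\label{eq:average}
\sum_k\E^{-k}h\le\E\left[h\,(\E h+N+I-h)\right]\le(N+I)\,\E h .
\end{equation}

By concavity, $\Phi$ has a maximizer in which all players have the same rates. Let $Z$ be its load vector and $v$ the common reward. No player gains by deviating to these rates, so
\[
\frac v{u_k}\le\frac{p^{-k}\cdot Z}N\le\frac{C(Z)+C^*(p^{-k})}N\le\frac{C(Z)+\E^{-k}h}N .
\]
Now use $\log t\le t-1$, then~\eqref{eq:average}, and then $\E h+C(X)\le N+I$:
\begin{align*}
\Phi^*-\Phi(x)&\le\sum_k\frac v{u_k}-N-C(Z)+C(X)\\
&\le\Big(1+\frac IN\Big)\E h+C(X)-N\le\frac{(N+I)^2}N-N .
\end{align*}
This is part 2.

For part 3, let $z$ maximize $\Phi$. By Theorem~\ref{thm:potential} and~\eqref{eq:lower}, $\Phi(x)+N\ge\Psi(y)\ge\Psi(z)\ge\Phi^*+N-B$. \qed
\end{proof}

\begin{corollary}
\label{cor:rate}
Let $I\le N$. Every equilibrium satisfies $\err\le\sqrt3\,(I/N)^{1/4}$. With a single type, every equilibrium satisfies $\err\le\sqrt3\,(I/N)^{1/2}$. With arbitrary types, some equilibrium satisfies $\err\le\sqrt{B/N}$.
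\end{corollary}
\begin{proof}
Let $z$ maximize $\Phi$, with load $Z$, and put $r_k=u_k/v_k$. For $0<t<1$, the inequality $\Phi(z+t(x-z))\le\Phi(z)$ and the convexity of $C$ give
\[
\sum_k\log(1+t(r_k-1))\le t\,(C(X)-C(Z)).
\]
Dividing by $t$ and letting $t\to0$ yields $\sum_k(r_k-1)\le C(X)-C(Z)$. Since $\log r\le2(\sqrt r-1)$,
\begin{equation}
\label{eq:error}
\Phi^*-\Phi(x)\ge\sum_k(r_k-1-\log r_k)\ge N\err^2 .
\end{equation}
Now apply Theorem~\ref{thm:gap}. \qed
\end{proof}

Examples~\ref{eg:two} and~\ref{eg:one} attain the first two bounds of the corollary up to absolute constants, for arbitrarily large $I$ and $N/I$. By~\eqref{eq:error}, the orders $\sqrt{NI}$ and $I$ in parts 1 and 2 of Theorem~\ref{thm:gap} are sharp as well.

The nonatomic game is recovered by replication. In the \emph{$m$-fold game}, each player is replaced by $m$ copies and $C_i(X)$ is replaced by $mC_i(X/m)$. Thus booth rates are multiplied by $m$ and the time resource is unchanged.

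\begin{corollary}
For each $m$ take any equilibrium of the $m$-fold game. Let $p^m$ be its mean delays, and let $\bar x^m_k$ be the average of the rates of the copies of player $k$. Then the sequence $(\bar x^m,p^m)$ is bounded, and each of its limit points is a nonatomic equilibrium.
\end{corollary}
\begin{proof}
The dual function of the $m$-fold game is $mD$. By concavity, its nonatomic potential at the equilibrium rates is at most $m\Phi(\bar x^m)$. So Theorem~\ref{thm:gap} gives
\[
D(p^m)-\Phi(\bar x^m)\le I/m+2\sqrt{NI/m},
\]
and both terms on the left tend to $\Phi^*$. Hence $(\bar x^m)$ is bounded.

Choose $\delta>0$ with $C_i(2\delta)<\infty$ for all $i$, and choose rates with positive rewards and all loads at most $\delta$. Inserting these in the suprema which define $D$ shows that $D(\lambda)-\delta|\lambda|$ is bounded below. Hence $(p^m)$ is bounded. Since $D$ is lower and $\Phi$ is upper semicontinuous, the gap vanishes at every limit point. \qed
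\end{proof}

\subsection{Price of Anarchy}

The price of anarchy of a class of games is the supremum of the ratio of the total reward of a profile to that of an equilibrium of the same game. We bound it by the usual method of letting players deviate to the competing solution~\cite{Rou15}. With several types it is infinite already in the nonatomic game~\cite{CD20}, because the rewards of different types may be on unrelated scales. In that case we compare geometric means, which removes the dependence on the scales.

\begin{proposition}
\label{prop:poa}
\begin{enumerate}
\item The price of anarchy of single-type games with $N$ players is exactly $2-1/N$. In every equilibrium of such a game, each player earns at least the fraction $1/(2N-1)$ of the total reward of any profile.
\item For arbitrary types, let $u_k$ be the rewards in an equilibrium, and let $u_k'>0$ be the rewards in another profile. Then
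\[
\Big(\prod_k\frac{u'_k}{u_k}\Big)^{1/N}\le2\exp\Big(2\min\big\{\gamma,\sqrt{I/N}\big\}\Big)<6.35 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For integers $a,b\ge0$ we have $\mu_i(a)\tau_i(b+1)\le a+b$. Indeed, the left side is zero if $a=0$, and otherwise it is at most $\max(a,b+1)$ by monotonicity. Let $x'$ and $X'$ be the rates and loads of the other profile. Take $a$ to be its occupancy of resource $i$, and take $b$ to be an independent equilibrium occupancy, without or with player $k$. Taking expectations and summing over $i$ gives, by~\eqref{eq:mass},
\[
p^{-k}\cdot X'\le2N-1,\qquad p\cdot X'\le2N .
\]

With a single type, $\sum_lx'_l$ is a strategy for player $k$. By~\eqref{eq:nash},
\[
\sum_lu'_l\le u_k\;p^{-k}\cdot X'\le(2N-1)\,u_k .
\]
Averaging over $k$ gives the upper bound $2-1/N$. The two-route game in the introduction attains it: when everybody uses route 1, the booth has $p_i^{-k}=N$, so every strategy earns 1.

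For part 2, \eqref{eq:nash} and Lemma~\ref{lem:influence} give
\[
u'_k/u_k\le p^{-k}\cdot A_kx'_k\le e^{2\min(\sigma_k,\gamma)}\,p\cdot A_kx'_k .
\]
The geometric mean of the numbers $p\cdot A_kx'_k$ is at most $p\cdot X'/N\le2$. The average of the $\sigma_k$ is at most $\sqrt{I/N}$. The bound follows. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

If every strategy in use involves a single resource, then $G$ has one term, and $\Psi$ is Rosenthal's potential~\cite{Ros73} for the logarithmic payoffs. When $N/I$ is large, $\Psi$ agrees with the potential of~\cite{CD20} up to a constant and an error $o(N)$. The two known potentials are thus extreme cases of one function. Unlike the nonatomic rewards, the rewards of the finite game need not be unique. For large $m$, the equilibrium of Example~\ref{eg:two} has error of order $m^{-1/4}$, while by Corollary~\ref{cor:rate} the same game has another equilibrium with error $O(\sqrt{\log m/m})$.

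Our results rely on the product form. They do not cover players who react to observed queue lengths, or resources whose speed depends on the occupancy of other resources. The rates are sharp as bounds which are uniform over games. The data of Example~\ref{eg:two} vary with the population, and the replicas of one fixed game may converge faster.

Two quantitative questions remain open. We do not know whether every game has an equilibrium with $\Phi^*-\Phi(x)=O(I)$, which would remove the logarithm from the last bound of Corollary~\ref{cor:rate}. Also, the best absolute constant in part 2 of Proposition~\ref{prop:poa} lies between $11/5$, by Example~\ref{eg:three}, and $2e^{2\gamma}$. Its exact value is not determined here.

\end{document}
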